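# A Short Proof of the Central Limit Theorem for U-Statistics of Strongly Mixing Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dehling and Wendler [7] proved that U-statistics of strongly mixing observations are asymptotically normal under moment and continuity conditions on the kernel. Their proof rests on Bradley's coupling theorem and on a covariance inequality for four observations. We give a short proof that needs neither. The degenerate part is cut into finitely many bands according to the lag between the two observations. In each band, an elementary coupling makes distant rows orthogonal, at a cost that is measured in $L^1$. The same argument covers absolutely regular data, and it allows slower mixing rates in both cases.

## 1 U-Statistic CLT

A U-statistic averages a function of two observations over all pairs in a sample. The sample variance and Gini's mean difference are of this form. Throughout, $(X_n)_{n\in\mathbb N}$ is a strictly stationary real sequence with marginal distribution function $F$.

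**Definition 1.1.** For a symmetric measurable kernel $h:\mathbb R^2\to\mathbb R$, put
$$U_n(h)=\frac{2}{n(n-1)}\sum_{1\le i<j\le n}h(X_i,X_j).$$

Suppose that $h$ is integrable with respect to $F\times F$, and let
$$\theta=\iint h\,dF\,dF,\qquad h_1(x)=\int h(x,y)\,dF(y)-\theta,\qquad h_2(x,y)=h(x,y)-h_1(x)-h_1(y)-\theta .$$
Hoeffding's decomposition [12] then reads
$$\sqrt n\,\bigl(U_n(h)-\theta\bigr)=\frac2{\sqrt n}\sum_{i=1}^n h_1(X_i)+\sqrt n\,U_n(h_2).\tag{1}$$
The kernel $h_2$ is symmetric and *degenerate*: $\int h_2(x,y)\,dF(y)=0$ for $F$-almost all $x$. Classical limit theorems apply to the linear part of (1), so the task is to show that the degenerate part tends to zero.

**Definition 1.2.** For random elements $Y$ and $Z$, let
$$\alpha(Y,Z)=\sup_{A\in\sigma(Y),\,B\in\sigma(Z)}|P(A\cap B)-P(A)P(B)|,\qquad \beta(Y,Z)=E\sup_{A\in\sigma(Y)}|P(A\mid Z)-P(A)|.$$
Write $\alpha(m)$ and $\beta(m)$ for the suprema over $k$ of these coefficients when $Y=(X_1,\dots,X_k)$ and $Z=(X_j)_{j\ge k+m}$. The sequence is *strongly mixing* if $\alpha(m)\to0$ and *absolutely regular* if $\beta(m)\to0$.

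One always has $\alpha(m)\le\beta(m)$. Yoshihara [18] settled the absolutely regular case. To reach strong mixing, Dehling and Wendler [7] added a continuity condition.

**Definition 1.3.** Call a pair $(X,Y)$ *admissible* if its law is $F\times F$ or the law of $(X_1,X_k)$ for some $k\in\mathbb N$. The kernel $h$ is *$\mathcal P$-Lipschitz-continuous* with constant $L$ if
$$E\bigl[|h(X,Y)-h(X',Y)|\,\mathbf 1_{\{|X-X'|\le\epsilon\}}\bigr]\le L\epsilon$$
whenever $\epsilon>0$ and both $(X,Y)$ and $(X',Y)$ are admissible.

Their moment condition is that, for some $\delta>0$ and $M>0$,
$$E|h(X,Y)|^{2+\delta}\le M\quad\text{for all admissible }(X,Y).\tag{2}$$
Our aim is a simpler proof of their main result.

**Theorem 1.4** (Dehling and Wendler [7, Theorem 1.8]). *Assume (2) and one of the following:*

* *(a) $\beta(n)=O(n^{-(2+\delta')/\delta'})$ for some $\delta'\in(0,\delta)$;*
* *(b) $h$ is $\mathcal P$-Lipschitz-continuous, $E|X_1|^\gamma<\infty$ for some $\gamma>0$, and $\alpha(n)=O(n^{-\rho})$ for some $\rho>\frac{3\gamma\delta+\delta+5\gamma+2}{2\gamma\delta}$.*

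*Then*
$$\sqrt n\,\bigl(U_n(h)-\theta\bigr)\xrightarrow{\mathcal D}N(0,4\sigma_\infty^2),\tag{3}$$
*where $\sigma_\infty^2=\operatorname{Var}h_1(X_1)+2\sum_{k\ge1}\operatorname{Cov}\bigl(h_1(X_1),h_1(X_{1+k})\bigr)$.*

In [7], case (a) is quoted from Yoshihara, and case (b) follows his method. One expands the second moment of $U_n(h_2)$ and bounds $E[h_2(X_{i_1},X_{i_2})h_2(X_{i_3},X_{i_4})]$, using Bradley's coupling theorem [2] and a truncation of the kernel. One then sums over the possible configurations of the four indices. Later work under strong mixing, such as [3, 4, 8], builds on this approach.

The closest predecessor of our argument is by Giraudo [9]. He couples whole sums with U-statistics of independent blocks, using a single gap length, and bounds the terms near the diagonal in $L^1$. His CLT requires $n^2\beta(n)\to0$. His recent theorem for kernels of any order [10] returns to covariance bounds and requires $\sum_n n\beta(n)<\infty$. Neither result covers (b), or all of (a).

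We estimate only the first absolute moment of the degenerate part, and we let the gap used for the coupling grow with the lag $j-i$. No truncation of the kernel and no configurations of four indices occur, and the quantile transformation takes the place of Bradley's theorem. The proof also uses less than Theorem 1.4 assumes. Put
$$p=2+\delta,\qquad s=\frac{2+\delta}{1+\delta},\qquad\text{so that}\quad\frac1p+\frac1s=1 .$$

**Theorem 1.5.** *Assume (2),*
$$\sum_{n\ge1}\alpha(n)^{\delta/(2+\delta)}<\infty,\tag{4}$$
*and one of the following:*

* *(a′) $\beta(n)=O(n^{-\rho})$ for some $\rho>s/2$;*
* *(b′) $h$ is $\mathcal P$-Lipschitz-continuous, $E|X_1|^\gamma<\infty$ for some $\gamma>0$, and $\alpha(n)=O(n^{-\rho})$ for some $\rho>(1+s+s/\gamma)/2$.*

*Then $\sqrt n\,E|U_n(h_2)|\to0$, and (3) holds.*

**Example 1.6.** For $\delta=2$ and $\gamma=1$, condition (b) asks for $\rho>15/4$. Condition (b′) asks only for $\rho>11/6$. So the rate $\rho>2$, which gives the classical condition (4) for the linear part, is already enough.

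The bootstrap theorems of [7] rely on second moments of the degenerate part and are not treated here.

## 2 Auxiliary Results

The letter $C$ denotes constants that may depend on the law of the process, on $h$ and on the parameters in the hypotheses, but not on $n,q,r,i,j$. The probability space is enlarged whenever a coupling requires it.

### 2.1 Coupling

For absolutely regular data we use the standard maximal coupling. It is not needed in cases (b) and (b′).

**Lemma 2.1** (Berbee [1]). *Let $X$ be a real random variable and $W$ a random vector. There is a random variable $X'$, distributed as $X$ and independent of $W$, with $P(X\ne X')=\beta(X,W)$.*

For strongly mixing data we use the conditional quantile transformation. This coupling is well known; see Rio [17, Chapter 5], Peligrad [16], and Dedecker and Prieur [6]. Leucht [15] applied related $L^1$ couplings to degenerate U-statistics. We include a proof of the bound that we need.

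**Lemma 2.2.** *Let $X$ be a real random variable and $W$ a random vector. There is a random variable $X'$, distributed as $X$ and independent of $W$, such that for $0<\epsilon\le R$*
$$P(|X-X'|>\epsilon)\le P(|X|>R)+\frac{8R}{\epsilon}\,\alpha(X,W).$$

Conditions (a′) and (b′) enter only through the following consequence.

**Lemma 2.3.** *Under the assumptions of Theorem 1.5, there is a $t\in(\frac12,1]$ with the following property. For all positive integers $i,q,n$ with $i+q\le n$, there is a random variable $X_i'$ with distribution function $F$, independent of $(X_{i+q},\dots,X_n)$, such that*
$$E|h_2(X_i,X_j)-h_2(X_i',X_j)|\le Cq^{-t}\qquad\text{for } i+q\le j\le n.$$

### 2.2 Bands of the Degenerate Part

We need two classical facts about ordinary partial sums.

**Lemma 2.4** (Davydov [5], Ibragimov [14, Theorem 1.7]). *Assume (4), and let $f$ be measurable with $Ef(X_1)=0$ and $\|f(X_1)\|_p<\infty$. Then*
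$$E\Bigl(\sum_{j=1}^m f(X_j)\Bigr)^2\le Cm\,\|f(X_1)\|_p^2,\tag{5}$$
*with $C$ independent of $f$ and $m$. Moreover, the series $\sigma_f^2=Ef(X_1)^2+2\sum_{k\ge1}E[f(X_1)f(X_{1+k})]$ converges absolutely, and $m^{-1/2}\sum_{j=1}^m f(X_j)\xrightarrow{\mathcal D}N(0,\sigma_f^2)$.*

Inequality (5) comes from summing Davydov's bound $|E[f(X_1)f(X_{1+k})]|\le12\,\alpha(k)^{\delta/(2+\delta)}\|f(X_1)\|_p^2$. The case $\sigma_f=0$ is included, because the variance of the normalized sum tends to $\sigma_f^2$.

For integers $1\le q\le r\le n$, collect the terms whose lag lies in $[q,r)$:
$$S_n(q,r)=\sum_{\substack{1\le i<j\le n\\ q\le j-i<r}}h_2(X_i,X_j).$$
The next lemma is the main step.

**Lemma 2.5.** *Under the assumptions of Theorem 1.5, and with $t$ from Lemma 2.3,*
$$E|S_n(q,r)|\le C\bigl(nr\,q^{-t}+\sqrt{nqr}\,\bigr).$$

**Remark 2.6.** It is Lemma 2.5 that makes the simple coupling sufficient. For bounded data and a bounded kernel, Lemma 2.2 gives a replacement error of order $\alpha(q)^{1/2}$. Inserted into the four-index calculation of [7], this would require $\rho>2$, whereas Theorem 1.4 allows every $\rho>3/2$. With Lemma 2.5, every $\rho>1$ suffices.

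## 3 Proofs

### 3.1 Auxiliary Results

**Proof of Lemma 2.2.** It is enough to construct the joint law of $(W,X,X')$, since $X'$ can then be drawn from its conditional law given $(W,X)$.

Let $G$ be the distribution function of $X$, and $G_W$ its conditional distribution function given $W$. Take $V$ uniform on $(0,1)$ and independent of $W$, and use generalized inverses to set
$$X=G_W^{-1}(V),\qquad X'=G^{-1}(V).$$
Then $(W,X)$ has the prescribed law, and $X'$ has distribution function $G$ and is independent of $W$.

Fix $x$ and put $A=\{G_W(x)>G(x)\}\in\sigma(W)$. We have $X\le x$ exactly when $V\le G_W(x)$, and $X'\le x$ exactly when $V\le G(x)$. Since $EG_W(x)=G(x)$,
$$E\bigl|\mathbf 1_{\{X\le x\}}-\mathbf 1_{\{X'\le x\}}\bigr|=E|G_W(x)-G(x)|=2\bigl(P(A\cap\{X\le x\})-P(A)G(x)\bigr)\le2\alpha(X,W).$$
Hence $\int_{-2R}^{2R}|\mathbf 1_{\{X\le x\}}-\mathbf 1_{\{X'\le x\}}|\,dx$ has expectation at most $8R\,\alpha(X,W)$. This integral is at least $\epsilon$ if $|X|\le R$ and $|X-X'|>\epsilon$. Markov's inequality finishes the proof. ∎

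**Proof of Lemma 2.3.** Let $W=(X_{i+q},\dots,X_n)$. Construct $X_i'$ from $X_i$ and $W$ by Lemma 2.1 in case (a′), and by Lemma 2.2 in case (b′). Let $Z$ have distribution function $F$ and be independent of $(X_i,X_i')$. Write $\Delta(Y)=|h(X_i,Y)-h(X_i',Y)|$.

By the definition of $h_1$, we have $E|h_1(X_i)-h_1(X_i')|\le E\Delta(Z)$, an observation also used in [7]. Thus
$$E|h_2(X_i,X_j)-h_2(X_i',X_j)|\le E\Delta(X_j)+E\Delta(Z).$$
Let $Y$ be $X_j$ or $Z$. Both $(X_i,Y)$ and $(X_i',Y)$ are admissible, so $\|\Delta(Y)\|_p\le2M^{1/p}$.

In case (a′), put $t=\min\{1,\rho/s\}>\frac12$. Hölder's inequality gives
$$E\Delta(Y)\le2M^{1/p}P(X_i\ne X_i')^{1/s}\le C\beta(q)^{1/s}\le Cq^{-t}.$$

In case (b′), put $t=\min\{1,\rho/(1+s+s/\gamma)\}>\frac12$, $\epsilon=q^{-t}$ and $R=q^{st/\gamma}$. Then $\epsilon\le1\le R$, and
$$P(|X_i-X_i'|>\epsilon)\le q^{-st}E|X_1|^\gamma+Cq^{st/\gamma+t-\rho}\le Cq^{-st}.$$
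By $\mathcal P$-Lipschitz-continuity and Hölder's inequality,
$$E\Delta(Y)\le L\epsilon+2M^{1/p}P(|X_i-X_i'|>\epsilon)^{1/s}\le Cq^{-t}.\qquad∎$$

**Proof of Lemma 2.5.** Let $\mathcal G_i=\sigma(X_i,\dots,X_n)$. For $1\le i\le n-q$, take $X_i'$ from Lemma 2.3 and define
$$D_i=\sum_j h_2(X_i,X_j),\qquad D_i'=\sum_j h_2(X_i',X_j),\qquad T_i=E[D_i'\mid\mathcal G_i].$$
Both sums run over the $j\le n$ with $q\le j-i<r$, which are at most $r$ consecutive integers. Thus $S_n(q,r)=\sum_iD_i$. The joint law of the different $X_i'$ will play no role.

*The $T_i$ approximate the $D_i$.* Since $D_i$ is $\mathcal G_i$-measurable, Lemma 2.3 gives
$$E|D_i-T_i|\le E|D_i-D_i'|\le Cr\,q^{-t}.\tag{6}$$

*Each $T_i$ is small in $L^2$.* The variable $X_i'$ is independent of $\mathcal G_{i+q}$, so for a fixed value $x$ of $X_i'$, the row $D_i'$ is an ordinary partial sum. For $F$-almost all $x$, the function $h_2(x,\cdot)$ is centered and belongs to $L^p(F)$. By (5) and stationarity,
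$$ET_i^2\le E(D_i')^2=\int E\Bigl(\sum_jh_2(x,X_j)\Bigr)^2dF(x)\le Cr\int\|h_2(x,X_1)\|_p^2\,dF(x)\le Cr.\tag{7}$$
Here the last integral is at most $\|h_2\|_{L^p(F\times F)}^2$ by Jensen's inequality, and this is finite by (2).

*Distant $T_i$ are orthogonal.* The same independence and the degeneracy of $h_2$ give
$$E[T_i\mid\mathcal G_{i+q}]=E[D_i'\mid\mathcal G_{i+q}]=\sum_j\int h_2(x,X_j)\,dF(x)=0.$$
If $k\ge i+q$, then $T_k$ is $\mathcal G_{i+q}$-measurable, and so $E[T_iT_k]=0$.

At most $2nq$ pairs $(i,k)$ satisfy $|i-k|<q$. For each of them, $|E[T_iT_k]|\le Cr$ by (7). Hence $E(\sum_iT_i)^2\le Cnqr$, and with (6) we obtain
$$E|S_n(q,r)|\le\sum_iE|D_i-T_i|+\Bigl\|\sum_iT_i\Bigr\|_2\le C\bigl(nr\,q^{-t}+\sqrt{nqr}\,\bigr).\qquad∎$$

### 3.2 U-Statistic CLT

**Proof of Theorem 1.5.** Fix a positive integer $K$ with $1/K<t-\frac12$, and put $q_k=\lceil n^{k/K}\rceil$. Since $q_0=1$ and $q_K=n$,
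$$\sum_{1\le i<j\le n}h_2(X_i,X_j)=\sum_{k=0}^{K-1}S_n(q_k,q_{k+1}).$$
We have $n^{k/K}\le q_k\le2n^{k/K}$ and $t\le1$. So for $0\le k\le K-1$,
$$n\,q_{k+1}\,q_k^{-t}\le2n^{2-t+1/K},\qquad\sqrt{n\,q_k\,q_{k+1}}\le2n^{3/2-1/(2K)}.$$
Both bounds are $o(n^{3/2})$, and $K$ does not depend on $n$. Lemma 2.5 therefore yields $\sqrt n\,E|U_n(h_2)|\to0$.

The variable $h_1(X_1)$ is centered, and it lies in $L^p$ by (2) and Jensen's inequality. By Lemma 2.4, the linear part of (1) converges in distribution to $N(0,4\sigma_\infty^2)$. Slutsky's lemma gives (3). ∎

**Proof of Theorem 1.4.** We check the hypotheses of Theorem 1.5. Let $\kappa=(2+\delta)/\delta$. Then $\kappa>s>1$, and (4) holds whenever $\alpha(n)=O(n^{-\rho})$ with $\rho>\kappa$.

Under (a), the exponent $\rho=(2+\delta')/\delta'$ exceeds $\kappa$. This gives (a′), and also (4) because $\alpha(n)\le\beta(n)$.

Under (b),
$$2\rho>3+\frac5\delta+\frac\kappa\gamma>2\kappa+\frac\kappa\gamma>1+s+\frac s\gamma .$$
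This gives both $\rho>\kappa$ and (b′). ∎

## Acknowledgment

The passage from $D_i$ to $T_i$ in the proof of Lemma 2.5 is a form of martingale approximation. That idea goes back to Gordin [11], and Hsing and Wu [13] used martingale methods for U-statistics of functionals of iid sequences.
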